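\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Prob}{\operatorname{Prob}}
\title{Parisi's formula from the symmetry of the columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the minimum energy of a perfect
matching in an $N\times N$ matrix of independent exponential variables of
mean one has average $1+1/4+\dots+1/N^2$. We append further columns of the
same kind and ask for the probability that the optimal matching ignores
them. By symmetry this is a ratio of two binomial coefficients, and these
ratios determine the average cost of adding a row. The proof needs neither
the special vertex of vanishing rate nor the stage-by-stage conditioning
used in W\"astlund's short proof.
\end{abstract}

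\section{The Model}

Let $J_{ij}$, $i,j\ge1$, be independent random variables with
\begin{equation}\label{law}
\Prob(J_{ij}\ge x)=e^{-x}\qquad(x\ge0).
\end{equation}
Averages are denoted by $\av{\cdot}$. For $m\le N$, a \emph{matching} in
the matrix formed by the first $m$ rows and the first $N$ columns is an
injective map $\sigma:\{1,\dots,m\}\to\{1,\dots,N\}$. Its energy is
\begin{equation}
H(\sigma)=\sum_{i=1}^{m}J_{i\sigma(i)} ,
\end{equation}
and a matching of least energy is called a \emph{ground state}. Distinct
matchings have distinct energies almost surely, so the ground state is
almost surely unique. Put
\begin{equation}
E_{m,N}=\av{\min_\sigma H(\sigma)},\qquad E_{0,N}=0,\qquad E_N=E_{N,N}.
\end{equation}

Clearly $E_1=1$. For $N=2$ each row minimum contributes $1/2$ on average.
With probability $1/2$ the two minima lie in the same column, and resolving
this conflict costs a further $1/2$ on average. Hence $E_2=1+1/4$. The
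result to be proved is that the pattern continues.

\noindent\textbf{Theorem.} \emph{For independent entries with the
distribution \eqref{law}, and every $N\ge1$,}
\begin{equation}\label{parisi}
E_N=\sum_{k=1}^{N}\frac1{k^2}.
\end{equation}

The limit $\pi^2/6$ was predicted by M\'ezard and Parisi \cite{MP} and
established by Aldous \cite{A}. Formula \eqref{parisi} was conjectured by
Parisi \cite{P}, and in a more general form by Coppersmith and Sorkin
\cite{CS}. Dotsenko \cite{D} put forward a derivation by successive shifts
of the rows. The proofs generally cited as the first complete ones are due
to Linusson and W\"astlund \cite{LW} and to Nair, Prabhakar and Sharma
\cite{NPS}.

The simplest earlier proof that we know, and the closest to ours, is
W\"astlund's \cite{W}. It builds on ideas of Buck, Chan and Robbins
\cite{BCR}, and was put in row-by-row form by Frieze and Johansson
\cite{FJ}. One adds a special column whose entries have rate $\lambda$, and
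then takes three steps. First, an alternating-path argument shows that the
ground states of sizes $1,2,\dots,m$ occupy nested sets of columns. Second,
at each stage of this growth one conditions on a carefully chosen family of
entries and minima, and uses the lack of memory of the exponential law to
find the probability that the special column enters next. Third, one lets
$\lambda\to0$ and identifies the first-order term with an energy increment.

We keep the idea of probing the matrix with extra columns, and we arrive at
the same increment, eq.~\eqref{step} below. But we add $\ell$
\emph{ordinary} columns. The second step, which is the heart of the earlier
proof, then reduces to the remark that all $m$-sets of columns are equally
likely. There is no growth process to follow, and the limit $\lambda\to0$
gives way to a comparison of moments. One alternating-path argument remains.

The two tools are known. The deterministic statement \eqref{local} is a form
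of what W\"astlund calls locality \cite[Lemma 2]{W26}. The device of
obtaining all moments of a conditional probability from extra samples and
symmetry is used by Campi and Garatti \cite{CG} for random convex programs.
Our contribution is the observation that these two facts suffice for
\eqref{parisi}. No result from the cited papers is assumed below.

\section{The Proof}

Fix $1\le m\le N$. Let $L$ be the minimum energy of the $m\times N$ matrix,
and let $L_i$ be the minimum energy after row $i$ is deleted (zero if no row
is left). Define
\begin{equation}
u_i=L-L_i,\qquad U=u_1+\dots+u_m .
\end{equation}
The entries are non-negative, so $u_i\ge0$. Each $L_i$ has average
$E_{m-1,N}$, so
\begin{equation}\label{meanU}
\av{U}=m\,(E_{m,N}-E_{m-1,N}).
\end{equation}

Now append the $\ell\ge0$ columns $N+1,\dots,N+\ell$, which we call
\emph{new}, and let $L'$ be the minimum energy of the enlarged matrix. We
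compute $\Prob(L'=L)$ in two ways.

On the one hand, the ground state of the enlarged matrix occupies $m$ of the
$N+\ell$ columns, and by symmetry all $m$-sets are equally likely. Almost
surely, $L'=L$ exactly when this set contains no new column. The probability
is therefore $\binom Nm/\binom{N+\ell}m$.

On the other hand, the best matching that sends row $i$ to a new column $j$
and all other rows to old columns has energy $J_{ij}+L_i$. This is less than
$L$ exactly when $J_{ij}<u_i$. If no single new column lowers the energy,
then several together cannot do so either (see Appendix A). Thus
\begin{equation}\label{local}
L'=L\quad\Longleftrightarrow\quad
J_{ij}\ge u_i\ \text{ for every row $i$ and every new column $j$.}
\end{equation}
The $u_i$ depend only on the old columns. Given those columns, the condition
on the right has probability $\prod_i(e^{-u_i})^\ell=e^{-\ell U}$. Equating
the two answers, we obtain
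\begin{equation}\label{key}
\av{e^{-\ell U}}=\binom Nm\bigg/\binom{N+\ell}m
=\prod_{k=N-m+1}^{N}\frac{k}{k+\ell}\qquad(\ell=0,1,2,\dots).
\end{equation}

The product equals $\av{e^{-\ell W}}$, where $W$ is a sum of independent
exponential variables of rates $N-m+1,\dots,N$. So every polynomial has the
same average at $e^{-U}$ as at $e^{-W}$. For $x\ge0$ we have
$x=\sum_{r\ge1}(1-e^{-x})^r/r$, and this series can be averaged term by term
because its terms are non-negative. Hence $\av U=\av W$. With
$h_n=1+\frac12+\dots+\frac1n$ and $h_0=0$, eq.~\eqref{meanU} becomes
\begin{equation}\label{step}
E_{m,N}-E_{m-1,N}=\frac{h_N-h_{N-m}}{m}.
\end{equation}

Summing over $m$ gives $E_N=\sum_{m=1}^N(h_N-h_{N-m})/m$. Therefore
\begin{equation}
E_N-E_{N-1}
=\frac{h_N}{N}+\sum_{m=1}^{N-1}\frac1m\left(\frac1N-\frac1{N-m}\right)
=\frac{h_N}{N}-\sum_{m=1}^{N-1}\frac1{N(N-m)}
=\frac1{N^2}.
\end{equation}
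Since $E_0=0$, this proves \eqref{parisi}. \hfill$\square$

\bigskip

We close with two remarks. First, the exponential law entered \eqref{key}
only through the formula for its tail. For independent entries with any
common atomless law on $[0,\infty)$, with tail $G(x)=\Prob(J_{ij}\ge x)$,
the same argument gives \eqref{key} with $\prod_iG(u_i)$ in place of
$e^{-U}$. The exponential law is special because it makes the logarithm of
this product linear in the energies. Second, the proof also gives the
Coppersmith--Sorkin formula for partial matchings. The small changes needed
are listed in Appendix B.

\section{Appendix A}

Here we prove \eqref{local}, which holds for any real matrix with $m$ rows
and at least $m$ old columns. As noted in Section 2, its right-hand side
says that every matching with exactly one new column has energy at least
$L$. This certainly holds if $L'=L$.

Conversely, assume that it holds. Let $\sigma$ be a ground state of the old
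matrix, and let $\tau$ be a ground state of the enlarged matrix with as few
new columns as possible. Suppose that $\tau(i_1)$ is new for some row $i_1$.
Define $i_2,i_3,\dots$ by
\begin{equation}
\tau(i_{s+1})=\sigma(i_s),
\end{equation}
for as long as the column $\sigma(i_s)$ is used by $\tau$. No row is
repeated: $i_1$ cannot recur because $\tau(i_1)$ is new, and
$i_{s+1}=i_{t+1}$ implies $i_s=i_t$. So the sequence stops at some $i_r$.

On the rows $i_1,\dots,i_r$ the two matchings occupy the same columns, except
for $\tau(i_1)$, which $\sigma$ does not use at all, and $\sigma(i_r)$, which
$\tau$ does not use at all. Exchanging their values on these rows therefore
turns $\sigma$ and $\tau$ into matchings $\sigma'$ and $\tau'$, and
\begin{equation}
H(\sigma')+H(\tau')=L+L'.
\end{equation}
The matching $\sigma'$ has exactly one new column, so $H(\sigma')\ge L$ and
hence $H(\tau')\le L'$. Thus $\tau'$ is a ground state with fewer new columns
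than $\tau$, a contradiction. It follows that $\tau$ uses only old columns,
and $L'=L$. \hfill$\square$

\section{Appendix B}

This appendix is not needed for the Theorem. For $1\le k\le\min(m,N)$, let
$E_{k,m,N}$ be the average of the least sum of $k$ entries in distinct rows
and distinct columns of an $m\times N$ matrix of independent entries with the
distribution \eqref{law}. For $k=0$ set it equal to zero.

Add $m-k$ columns of zeros and count them among the old columns. Almost
surely every ground state fills all the zero columns, and its other entries
form the unique optimal choice of $k$ random entries. Deleting a row leaves
the same problem with $k-1$ and $m-1$ in place of $k$ and $m$, so
$\av U=m(E_{k,m,N}-E_{k-1,m-1,N})$. Statement \eqref{local} applies
unchanged. The symmetry of the random columns now gives
$\av{e^{-\ell U}}=\binom Nk/\binom{N+\ell}k$, and as before
$\av U=h_N-h_{N-k}$. Induction on $k$ yields the formula conjectured in
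\cite{CS} and proved in \cite{LW,NPS}:
\begin{equation}
E_{k,m,N}=\sum_{\substack{i,j\ge0\\ i+j<k}}\frac1{(m-i)(N-j)} .
\end{equation}

\end{document}
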